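\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Sharp Threshold for Recovering Random Polynomials from Their Incidences by Linear Programming, with an Application to Reed-Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be a set of polynomials of degree less than $k$ over a field of order $Q$, and suppose that we only know how many of their graphs pass through each point of the plane. These counts may fail to determine $L$ already when $|L|=Q$. We show that for fixed $k\geq 3$, $Q\to\infty$ and a uniformly random $L$, recovery by linear programming has a sharp threshold at $|L|=Q^2/(2(k-2)\ln Q)$. Thus the points-polynomials incidence matrix attains the Donoho-Tanner threshold of a Gaussian matrix, including the constant. More generally, we find the threshold for $\ell_1$-recovery of all vectors on a random support, for every real unit-norm tight frame in dimension $D$ with coherence $O(D^{-1/2})$ and polynomial redundancy. As an application, for Reed-Solomon (RS) codes of fixed dimension $k\geq3$ and length proportional to the field size, we determine asymptotically how many superimposed random codewords linear programming can separate.
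\end{abstract}

\section{Introduction}
Incidence theorems estimate how often the members of a family of curves meet a set of points. This paper studies the inverse problem, in which the incidence counts are given and the family is to be found.

Let $\F$ be a finite field of order $Q$, and let $\F^k[x]$ be the set of polynomials over $\F$ of degree less than $k$. The points-polynomials incidence matrix $T$ has a row for each $f\in\F^k[x]$ and a column for each point of $\F^2$, and the row of $f$ is the indicator vector of its graph. Extending Vinh's bound for lines \cite{Vinh}, Tamo \cite{Tamo} bounded the number $I(L,P)$ of incidences between $L\subseteq\F^k[x]$ and $P\subseteq\F^2$ by means of the following description of $T$; see also \cite{KT}.

\begin{thm}[\cite{Tamo}]
\label{tamo-thm}
For $2\leq k\leq Q$, the nonzero singular values of $T$ are $Q^{k/2}$, with multiplicity one, and $Q^{(k-1)/2}$, with multiplicity $Q(Q-1)$.
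\end{thm}

Knowing $I(L,P)$ for all $P$ amounts to knowing the vector $T^*1_L$, which lists the number of graphs through each point. By Theorem \ref{tamo-thm}, this gives fewer than $Q^2$ independent equations in $Q^k$ unknowns. How large can $L$ be if these equations, together with nonnegativity, are to determine it? In other words, when is $1_L$ the only solution of the linear program
\begin{equation}
\label{LP}
T^*x=T^*1_L,\qquad x\geq 0\,?
\end{equation}

For fixed $k$, the worst-case answer has order $Q$. The matrix $T^*$ is DeVore's compressed sensing matrix \cite{DeVore}, and the coherence bound \cite{DE} gives uniqueness when $|L|\leq Q/(2(k-1))$. On the other hand, two parallel classes of lines have the same counts. We show that for a typical $L$ the answer is nearly the square of this, and we find its asymptotic value.

\begin{thm}
\label{main-thm}
Fix $k\geq 3$ and $0<\varepsilon<1$. Let $L$ be a uniformly random subset of $\F^k[x]$ of size $\ell$, and put
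\[
\ell^*=\frac{Q^2}{2(k-2)\ln Q}.
\]
The following hold with probability tending to one as $Q\to\infty$.
\begin{enumerate}
\item[(i)] If $\ell\leq(1-\varepsilon)\ell^*$, then $1_L$ is the only solution of \eqref{LP}. Moreover, every real vector $y$ supported on $L$ is the unique minimizer of $\|x\|_1$ subject to $T^*x=T^*y$.
\item[(ii)] If $\ell\geq(1+\varepsilon)\ell^*$, then \eqref{LP} has a solution all of whose $Q^k$ coordinates are positive.
\end{enumerate}
\end{thm}

So the linear program passes from identifying $L$ to being unable to exclude a single polynomial. Part (ii) concerns real solutions, and says nothing about the uniqueness of integer ones.

Most of the proof uses only two properties of $T$: its nontrivial nonzero singular values are equal, and two graphs have few common points. We therefore work in the following generality. Fix $\mu\geq1$ and $0<\delta<1$. Call a real $D\times N$ matrix $A$ with unit columns $v_1,\dots,v_N$ an \emph{admissible frame} if
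\begin{equation}
\label{admissible}
AA^*=\frac ND\, I,\qquad |\langle v_i,v_j\rangle|\leq\frac{\mu}{\sqrt D}\quad(i\neq j),\qquad D^{1+\delta}\leq N\leq D^{1/\delta}.
\end{equation}
The \emph{null space constant} of a set $S$ of columns is
\[
\eta(S)=\max_{0\neq x\in\ker A}\frac{\|x_S\|_1}{\|x_{S^c}\|_1}\in[0,\infty].
\]
All vectors supported on $S$ are recovered by $\ell_1$-minimization exactly when $\eta(S)<1$.

\begin{thm}
\label{frame-thm}
Fix $\mu,\delta$ and $\theta>0$, and consider admissible frames with $D\to\infty$. If $S$ is a uniformly random set of
\[
(\theta+o(1))\frac{D}{2\ln(N/D)}
\]
columns, then $\eta(S)\to\sqrt\theta$ in probability.
\end{thm}

The quantity $D/(2\ln(N/D))$ is the weak threshold that Donoho and Tanner \cite{DT} found for Gaussian matrices when $N/D$ is large. For $N$ proportional to $D$, the Gaussian thresholds are known to extend to matrices with independent entries \cite{BLM,OT}, and Monajemi et al.\ \cite{MJGD} observed them experimentally for several deterministic frames. In that regime, Dudeja, Sen and Lu \cite{DSL} proved universality of regularized least squares for nearly deterministic matrices.

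The closest results in our regime are those of Tropp \cite{Tropp} and Cand\`es and Plan \cite{CP}; see also \cite{BMW}. They recover a vector with a random support of size a small constant times $D/\ln N$, provided that its signs are random too. That assumption excludes $1_L$. Theorem \ref{frame-thm} allows the signs to be chosen after the support, gives the optimal constant, and includes the converse. We know of no earlier proof that a deterministic matrix has this sharp threshold.

\vspace{0.4cm}
\noindent\textbf{Application to Reed-Solomon codes.}
Suppose that $\ell$ users each send a random codeword of the same RS code of length $n$ and fixed dimension $k\geq3$, and the receiver learns how many times each symbol was sent in each coordinate. This is the multiple-access channel with intensity information of Chang and Wolf \cite{CW}. Algebraic methods for separating mixed codewords \cite{ALRS,GS} work from the sets of received symbols. These sets become useless once $\ell\geq 3Q\ln Q$, because then every symbol is likely to appear in every coordinate. For $n=\Omega(Q)$, we show in Corollary \ref{mac-cor} that linear programming on the counts succeeds up to a sharp threshold of $nQ/(2(k-2)\ln Q)$ users. By Corollary \ref{soft-cor}, the same threshold decides whether a random set of codewords is the exact maximum-likelihood list of some soft-decision input.

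\vspace{0.4cm}
\noindent\textbf{Organization.}
Section \ref{prelim} fixes notation and turns $T$ into an admissible frame. Sections \ref{upper} and \ref{lower} prove the upper and lower bounds of Theorem \ref{frame-thm}. Section \ref{applications} returns to polynomials, and proves Theorem \ref{main-thm} and its consequences for RS codes.

\section{Preliminaries and Notations}
\label{prelim}
We write $[N]=\{1,\dots,N\}$, $\one$ for the all-ones vector, and $x_S$ for the vector that agrees with $x$ on $S$ and vanishes elsewhere. Asymptotic notation refers to $D\to\infty$, and may depend only on the parameters declared fixed. The notation $\Ot$ hides a fixed power of $\ln D$. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$.

\vspace{0.4cm}
\noindent\textbf{Admissible Frames.}
For an admissible frame $A$ put
\[
G=A^*A,\qquad H=G-I,\qquad b=\mu/\sqrt D,\qquad \Lambda=\ln(N/D).
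\]
The numbers $\Lambda$, $\ln D$ and $\ln N$ have the same order. The symmetric matrix $H$ has zero diagonal and entries of absolute value at most $b$. Since $G^2=(N/D)G$, the operator norm of $H$ is at most $N/D$, and
\begin{equation}
\label{H-identities}
\sum_iH_{ij}^2=\frac ND-1,\qquad (H^2)_{ij}=\Big(\frac ND-2\Big)H_{ij}\quad(i\neq j),\qquad AH=\Big(\frac ND-1\Big)A.
\end{equation}
Every $x\in\ker A$ satisfies $Hx=-x$.

We recall why $\eta(S)$ governs recovery. If $\eta(S)<1$, $y$ is supported on $S$ and $0\neq x\in\ker A$, then
\begin{equation}
\label{nsp}
\|y+x\|_1\geq\|y\|_1-\|x_S\|_1+\|x_{S^c}\|_1>\|y\|_1.
\end{equation}
If $\eta(S)\geq1$ and $x$ attains the maximum, then $-x_{S^c}$ has the same image as $x_S$ and no larger norm.

\vspace{0.4cm}
\noindent\textbf{The Points-Polynomials Frame.}
Let $E\subseteq\F$ have size $n$, and let $T_E$ consist of the columns of $T$ indexed by $E\times\F$. Write $1_f$ for the row of $f$ in $T_E$. The real functions on $E\times\F$ that sum to zero on each vertical line form a Euclidean space of dimension $D=n(Q-1)$, which we identify with $\R^D$. It contains the $N=Q^k$ vectors
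\[
v_f=\sqrt{Q/D}\,\big(1_f-Q^{-1}\one\big),\qquad f\in\F^k[x].
\]

\begin{lemma}
\label{poly-frame}
Fix $k\geq3$ and $\beta>0$. If $n\geq\beta Q$ and $Q$ is large, then the $v_f$ are the columns of an admissible frame $A$, with $\mu,\delta$ depending only on $k,\beta$. Moreover, $\Lambda=(k-2)\ln Q+O(1)$, $A\one=0$, and $\ker T_E^*\subseteq\ker A$.
\end{lemma}

\begin{proof}
If $f$ and $g$ agree at $Z$ elements of $E$, then $\langle v_f,v_g\rangle=(QZ-n)/D$. This is $1$ for $f=g$, and otherwise has absolute value at most $kQ/D=O(D^{-1/2})$. The values of a uniformly random $f$ are uniform and pairwise independent. Hence for $u\in\R^D$,
\[
\E_f\langle u,v_f\rangle^2=\frac QD\,\E_f\Big(\sum_{\alpha\in E}u(\alpha,f(\alpha))\Big)^2=\frac{\|u\|_2^2}{D},
\]
which is the first condition in \eqref{admissible}. The third holds with $\delta=1/k$. Finally,
\begin{equation}
\label{A-T}
Ax=\sqrt{Q/D}\,\Big(T_E^*x-Q^{-1}\Big(\sum_fx_f\Big)\one\Big),
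\end{equation}
and $\sum_fx_f$ is the sum of $T_E^*x$ on any vertical line. The last two assertions follow.
\end{proof}

\noindent\textbf{Random Supports.}
For fixed $\theta>0$ put
\[
s=\frac{\theta D}{2\Lambda},\qquad \rho=\frac sN,
\]
so that $\rho\leq D^{-\delta}$ for large $D$. Let $S_\theta$ contain each element of $[N]$ independently with probability $\rho$. Its size is $(1+o(1))s$ w.h.p., and given its size it is uniform. Let $\theta'<\theta<\theta''$ be fixed. By taking initial segments of one random ordering of $[N]$, the set $S$ of Theorem \ref{frame-thm} can be coupled so that $S_{\theta'}\subseteq S\subseteq S_{\theta''}$ w.h.p. Since $\eta$ is increasing under inclusion, it suffices to prove the theorem for $S_\theta$.

\vspace{0.4cm}
\noindent\textbf{Sampling.}
Let $\mathcal Z=\{0,\pm e_1,\dots,\pm e_N\}\subseteq\R^N$. A \emph{sample} of a vector $w$ with $\|w\|_1\leq1$ is a random $z\in\mathcal Z$ that equals $\operatorname{sign}(w_j)e_j$ with probability $|w_j|$, and $0$ with the remaining probability. Thus $\E z=w$ and $\|Hz\|_\infty\leq b$. Replacing $w$ by a few independent samples is Maurey's empirical method \cite{Pisier}, which was applied to subsampled matrices in \cite{RV08,HR}.

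\section{An Upper Bound on the Null Space Constant}
\label{upper}
In this section $A$ is an admissible frame and $S=S_\theta$. We show that a kernel vector has little mass in its large coordinates on $S$, and that $H$ nearly vanishes on $S$ when applied to the remaining coordinates in $S$. A third lemma then supplies the constant $\sqrt\theta$.

\begin{lemma}
\label{large-coordinates}
W.h.p., every $x\in\ker A$ with $\|x\|_1=1$ and every $K\geq1$ satisfy
\[
\sum_{i\in S:\ |x_i|>K/s}|x_i|\leq O(1/K)+o(1).
\]
\end{lemma}

\begin{proof}
Since $x=-Hx$, we have $\|x\|_\infty\leq b$. Let $t$ range over the $O(\ln D)$ numbers $2^j/s\leq b$ with $j\geq0$, and put
\[
m_t=\lceil32\,b^2t^{-2}\ln(4N)\rceil=O\big(1/(st^2)\big).
\]
Let $x'$ be the average of $-Hz$ over $m_t$ independent samples $z$ of $x$. By Hoeffding's inequality, $\Pr(|x'_i-x_i|>t/4)\leq1/(2N)$ for each $i$. So some outcome has $\|x'-x\|_\infty\leq t/4$. For this outcome, the set $C=\{i:|x'_i|>3t/4\}$ contains $\{i:|x_i|>t\}$ and is contained in $\{i:|x_i|>t/2\}$. Consequently, there is a family $\mathcal C_t$ of at most $(2N+1)^{m_t}$ sets, each of size at most $2/t$, such that for every $x$ the set $\{i:|x_i|>t\}$ lies in a member of $\mathcal C_t$. This family does not depend on $S$.

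For $C\in\mathcal C_t$ and an integer $u\geq2e\sqrt\rho/t$,
\[
\Pr(|C\cap S|\geq u)\leq(e|C|\rho/u)^u\leq\rho^{u/2}\leq D^{-\delta u/2}.
\]
Choose a constant $C_0$ with $D^{-\delta C_0/2}\leq(2N+1)^{-2}$, and let $u_t=\lceil2e\sqrt\rho/t+C_0m_t\rceil$. By the union bound, w.h.p.\ $|C\cap S|<u_t$ for all $t$ and all $C\in\mathcal C_t$. Each $|x_i|>K/s$ lies in $(t,2t]$ for some $t\geq K/(2s)$. The sum in the lemma is therefore at most
\[
\sum_{t\geq K/(2s)}2tu_t=O(\sqrt\rho\,\ln D)+O(1/K).\qedhere
\]
\end{proof}

The next lemma is a case of the estimate of Rudelson and Vershynin \cite{RV07} for the cut norm of a random submatrix. We include the argument.

\begin{lemma}
\label{cut-norm}
W.h.p., every vector $c$ supported on $S$ satisfies $\|(Hc)_S\|_1\leq\Lambda^{-1/4}s\|c\|_\infty$.
\end{lemma}

\begin{proof}
In this proof, $\|M\|$ denotes the maximum of $\|Mc\|_1$ over $\|c\|_\infty\leq1$. This norm is invariant under transposition and does not increase on passing to a submatrix. Let $M$ have rows indexed by $[N]$, columns indexed by $J$, and entries bounded by $b$. Let $\epsilon_i$ be independent uniform signs. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, applied to the function $|\cdot|$, give
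\begin{align}
\E\|M_{S,J}\|&\leq\rho\|M\|+2\,\E\max_{\|c\|_\infty\leq1}\Big|\sum_{i\in S}\epsilon_i|(Mc)_i|\Big|\nonumber\\
&\leq\rho\|M\|+4\,\E\sum_{j\in J}\Big|\sum_{i\in S}\epsilon_iM_{ij}\Big|\leq\rho\|M\|+4b|J|\sqrt s.\label{one-side}
\end{align}
Let $S'$ be an independent copy of $S$. Applying \eqref{one-side} to the rows and then to the columns, and using $\|H\|\leq N^2/D$, we get
\[
\E\|H_{S,S'}\|\leq\rho\big(\rho N^2/D+4bN\sqrt s\big)+4bs^{3/2}=s^2/D+8bs^{3/2}=O(s\Lambda^{-1/2}).
\]
Now let $J$ be a uniformly random subset of $[N]$. Since $H$ has zero diagonal, $\|H_{S,S}\|\leq4\E_J\|H_{S\setminus J,S\cap J}\|$. For fixed $J$, the pair $(S\setminus J,S\cap J)$ is distributed as $(S\setminus J,S'\cap J)$. Hence $\E\|H_{S,S}\|\leq4\E\|H_{S,S'}\|$, and Markov's inequality completes the proof.
\end{proof}

Put $\omega=(\ln\Lambda)^{1/3}$. We only need that $\omega\to\infty$ and $e^{\omega^2}=\Lambda^{o(1)}$. In the following lemma we take a union bound over all possible multisets of samples, and then average the resulting inequality over the sampling, as is done in PAC-Bayesian bounds \cite{Catoni}. The number of samples is $D^{1-o(1)}$, so each costs about $\ln(N/D)$ in the union bound, rather than $\ln N$.

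\begin{lemma}
\label{sharp-lemma}
W.h.p., every $w\in\R^N$ with $\|w\|_1\leq1$ and $\|Hw\|_1\leq\Lambda^{-1/4}N/s$ satisfies
\[
\sum_{i\in S}\min\big\{|(Hw)_i|,\ \omega/s\big\}\leq\sqrt\theta+o(1).
\]
\end{lemma}

\begin{proof}
Put
\[
m=\Big\lceil\frac{\omega s\sqrt\theta}{2\Lambda}\Big\rceil,\qquad\tau=\frac{\omega s}{m}=(1+o(1))\frac{2\Lambda}{\sqrt\theta}.
\]
Then $\tau b=o(1)$, $m\tau^2b^2=O(\omega)$ and $D/m=O(\Lambda^2)$. Let $\mathcal M$ be the family of multisets of $m$ elements of $\mathcal Z$. We have
\[
\ln|\mathcal M|=\ln\binom{2N+m}{m}\leq m\ln\frac{3eN}{m}\leq(1+o(1))m\Lambda.
\]
For $\{z_1,\dots,z_m\}\in\mathcal M$ and $i\in[N]$, define the positive numbers
\[
P_i^\pm=\prod_{t=1}^m\big(1\pm\tau(Hz_t)_i\big),\qquad R_i=\min\big\{P_i^++P_i^-,\ e^{\omega^2}\big\}.
\]
For a fixed multiset, $\E_S\prod_{i\in S}R_i=\prod_i(1-\rho+\rho R_i)\leq\exp(\rho\sum_iR_i)$. By Markov's inequality and the union bound, with probability at least $1-e^{-m}$ every multiset satisfies
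\begin{equation}
\label{union}
\sum_{i\in S}\ln R_i\leq\rho\sum_{i=1}^NR_i+\ln|\mathcal M|+m.
\end{equation}
By \eqref{H-identities}, $\sum_{i\in S}H_{ij}^2$ is a sum of independent terms in $[0,\mu^2/D]$ with total mean at most $s/D$. Chernoff's bound therefore shows that w.h.p.
\begin{equation}
\label{column-norms}
\max_j\sum_{i\in S}H_{ij}^2\leq(1+\Lambda^{-1})\frac sD\qquad\text{and}\qquad|S|\leq2s.
\end{equation}

Fix $S$ satisfying \eqref{union} and \eqref{column-norms}. Let $w$ be as in the lemma and put $y=Hw$. We take $z_1,\dots,z_m$ to be independent samples of $w$, and average \eqref{union} over them.

For the right-hand side, $\E P_i^\pm=(1\pm\tau y_i)^m\leq e^{\omega s|y_i|}$. Thus $\E R_i\leq2e$ unless $|y_i|>1/(\omega s)$, which happens for at most $\omega\Lambda^{-1/4}N$ indices. Hence
\begin{equation}
\label{rhs}
\rho\sum_{i=1}^N\E R_i\leq s\big(2e+\omega\Lambda^{-1/4}e^{\omega^2}\big)=O(s).
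\end{equation}

For the left-hand side, let $U_i=\ln P_i^+$ if $y_i\geq0$ and $U_i=\ln P_i^-$ otherwise. Put $V_i=\sum_j|w_j|H_{ij}^2$. For $|u|\leq1/2$ we have $\ln(1+u)\geq u-u^2/2-|u|^3$ and $|\ln(1+u)|\leq2|u|$. It follows that
\[
\E U_i\geq\omega s|y_i|-\big(\tfrac12+\tau b\big)m\tau^2V_i,\qquad\Var U_i\leq4m\tau^2b^2=O(\omega).
\]
Since $\ln R_i\geq\min\{U_i,\omega^2\}\geq\min\{\E U_i,\omega^2\}-|U_i-\E U_i|$, we obtain
\begin{equation}
\label{lhs}
\E\ln R_i\geq\omega s\min\{|y_i|,\omega/s\}-\big(\tfrac12+\tau b\big)m\tau^2V_i-O(\sqrt\omega).
\end{equation}
By \eqref{column-norms}, $\sum_{i\in S}V_i\leq(1+o(1))s/D$. Substitute \eqref{rhs} and \eqref{lhs} into the average of \eqref{union}, and divide by $\omega s=m\tau$. This gives
\[
\sum_{i\in S}\min\{|y_i|,\omega/s\}\leq(1+o(1))\Big(\frac{\tau s}{2D}+\frac\Lambda\tau\Big)+O(\omega^{-1/2}).
\]
Both $\tau s/(2D)$ and $\Lambda/\tau$ tend to $\sqrt\theta/2$.
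\end{proof}

The three lemmas combine to give one half of Theorem \ref{frame-thm}.

\begin{prop}
\label{upper-prop}
For every fixed $r>\sqrt\theta$, w.h.p.\ $\eta(S_\theta)<r$.
\end{prop}

\begin{proof}
Fix $\kappa$ with $\frac1{1+r}<\kappa<\frac{r}{(1+r)\sqrt\theta}$. Suppose that $S$ satisfies the conclusions of the three lemmas and that $\eta(S)\geq r$. Then some $x\in\ker A$ has $\|x\|_1=1$ and $\|x_S\|_1\geq r/(1+r)$. Let $c$ be the restriction of $x$ to $\{i\in S:|x_i|\leq\kappa\omega/s\}$. Lemmas \ref{large-coordinates} and \ref{cut-norm} give
\begin{equation}
\label{c-bounds}
\|c\|_1\geq\frac r{1+r}-o(1),\qquad\|(Hc)_S\|_1\leq\kappa\omega\Lambda^{-1/4}=o(1).
\end{equation}
Put $w=(c-x)/\kappa$. For large $D$ we have $\|w\|_1=(1-\|c\|_1)/\kappa\leq1$. Since $Hx=-x$,
\[
\kappa Hw=x+Hc=(x-c)+Gc.
\]
Now $\langle c,Gc\rangle\leq\|c\|_\infty(\|c\|_1+\|(Hc)_S\|_1)=O(\omega/s)$, and $\|Gc\|_2^2=(N/D)\langle c,Gc\rangle$. Therefore
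\[
\kappa\|Hw\|_1\leq1+\sqrt N\,\|Gc\|_2=O\Big(\frac Ns\sqrt{\frac\omega\Lambda}\Big),
\]
so Lemma \ref{sharp-lemma} applies to $w$. For $i\in S$, we have $|c_i|\leq|x_i|$ and $|c_i|/\kappa\leq\omega/s$, and hence
\[
\min\{|(Hw)_i|,\omega/s\}\geq\big(|c_i|-|(Hc)_i|\big)/\kappa.
\]
Summing over $S$ and using \eqref{c-bounds} gives $\frac{r}{(1+r)\kappa}\leq\sqrt\theta+o(1)$, contrary to the choice of $\kappa$.
\end{proof}

\section{A Lower Bound on the Null Space Constant}
\label{lower}
In this section we imitate a random sum of columns by a combination of all the columns, weighted in favor of those that correlate with the sum.

Changing the signs of columns affects neither \eqref{admissible} nor $\eta$. With random signs, $\|A\one\|_2^2$ has mean $N$, so we may assume that
\begin{equation}
\label{centered}
\|A\one\|_2\leq\sqrt N.
\end{equation}
The points-polynomials frame satisfies this without any change of signs.

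Let $\nu\in\mathbb Z^N$ have independent Poisson coordinates of mean $\rho$. Since $1-e^{-\rho}\leq\rho$, we may couple it with $S_\theta$ so that $\supp\nu\subseteq S_\theta$. Fix $0<a<\sqrt\theta$, and put
\[
\sigma^2=\rho\Big(\frac ND-1\Big),\qquad X=\sigma^{-1}H(\nu-\rho\one),\qquad\lambda=\frac a\sigma.
\]
By \eqref{H-identities}, each $X_i$ has mean $0$ and variance $1$, and $|\E X_iX_j|\leq b$ for $i\neq j$. Also $\lambda^2/2=(a^2/\theta+o(1))\Lambda$. Define the positive weights
\[
W_i=\sqrt{1+\lambda^2}\,\exp\Big(\lambda X_i-\frac{\lambda^2}2-\frac{\lambda^2(X_i-\lambda)^2}{2}\Big),
\]
and let $\Delta=W-\one-\lambda X$. The exponent is at most $(\lambda^2+1)/2$. So if we fix a positive $\delta'<\min\{1/2,\ \delta(1-a^2/\theta)\}$, then for large $D$
\begin{equation}
\label{W-max}
\|W\|_\infty\leq B:=ND^{-1-\delta'}.
\end{equation}

\begin{lemma}
\label{moments}
For $r\leq\Lambda^2$ distinct indices $i_1,\dots,i_r$, we have $\E\,W_{i_1}\cdots W_{i_r}=1+\Ot(D^{-1/2})$. For $i\neq j$, we have $\E\,\Delta_i\Delta_j=\Ot(D^{-1})$.
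\end{lemma}

\begin{proof}
Let $\xi$ be a centered Gaussian of variance $\lambda^2/(1+\lambda^2)$, independent of $\nu$, and let $\zeta=\lambda+\sqrt{-1}\,\xi$. Multiplying the density of $\xi$ by $e^{\xi^2/2}$ gives $\sqrt{1+\lambda^2}$ times the centered Gaussian density of variance $\lambda^2$. Consequently,
\begin{equation}
\label{mehler}
W_i=\E_\zeta\,e^{\zeta X_i-\zeta^2/2},\qquad\E\,e^{\xi^2/2}=\sqrt{1+\lambda^2},\qquad\E\big[e^{\xi^2/2}1_{|\xi|>\Lambda^2}\big]\leq e^{-\Omega(\Lambda^3)}.
\end{equation}
For $z\in\mathbb C^r$, the Poisson moment generating function gives
\[
F(z):=\E\prod_{h=1}^re^{z_hX_{i_h}-z_h^2/2}=\exp\Big(\rho\sum_{j=1}^N(e^{t_j}-1-t_j)-\frac12\sum_hz_h^2\Big),
\]
where $t_j=\sigma^{-1}\sum_hz_hH_{i_hj}$. On the polydisc $|z_h|\leq2\Lambda^2$ we have $t_j=\Ot(D^{-1/2})$, and $\rho N=s\leq D$. The exponent is therefore $q(z)+\Ot(D^{-1})$, where
\[
q(z)=\sum_{h<h'}z_hz_{h'}\,\E X_{i_h}X_{i_{h'}}+\frac\rho6\sum_jt_j^3=\Ot(D^{-1/2})
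\]
is a polynomial of degree at most three. Thus, on this polydisc,
\begin{equation}
\label{F-expansion}
F(z)=1+q(z)+\Ot(D^{-1}).
\end{equation}

By \eqref{mehler}, $\E\prod_hW_{i_h}=\E F(\zeta_1,\dots,\zeta_r)$ for independent copies $\zeta_h$ of $\zeta$. We always have
\[
|F(\zeta_1,\dots,\zeta_r)|\leq F(\lambda,\dots,\lambda)\prod_he^{\xi_h^2/2}\leq2\prod_he^{\xi_h^2/2}.
\]
So the event that some $|\xi_h|$ exceeds $\Lambda^2$ contributes at most $2r(1+\lambda^2)^{r/2}e^{-\Omega(\Lambda^3)}=e^{-\Omega(\Lambda^3)}$, and its probability obeys the same bound. Outside this event \eqref{F-expansion} applies. This proves the first assertion.

For the second, take $r=2$ and $(i_1,i_2)=(i,j)$. Let $\Pi_h$ be the operator that subtracts from an entire function its Taylor polynomial of degree one in $z_h$ at $0$. Since $\E\zeta=\lambda$,
\[
\Delta_i=\E_\zeta\big[e^{\zeta X_i-\zeta^2/2}-1-\zeta X_i\big],\qquad\text{so}\qquad\E\,\Delta_i\Delta_j=\E\,(\Pi_1\Pi_2F)(\zeta_1,\zeta_2).
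\]
The operator $\Pi_1\Pi_2$ annihilates every polynomial of total degree at most three. By Cauchy's estimate, each $\Pi_h$ increases the supremum on the polydisc by a factor of at most three. Hence \eqref{F-expansion} gives $\Pi_1\Pi_2F=\Ot(D^{-1})$ there. Finally,
\[
\big|e^{\zeta X_i-\zeta^2/2}-1-\zeta X_i\big|\leq e^{\xi^2/2}\big(e^{\lambda X_i}+1+(\lambda+1)|X_i|\big),
\]
and the last factor has second moment $e^{O(\Lambda)}$, by \eqref{F-expansion} with $r=1$ and $z=2\lambda$. By Cauchy-Schwarz and \eqref{mehler}, the event $\max\{|\xi_1|,|\xi_2|\}>\Lambda^2$ again contributes $e^{-\Omega(\Lambda^3)}$.
\end{proof}

\begin{lemma}
\label{imitation}
The weights $W$ have the following properties.
\begin{enumerate}
\item[(i)] W.h.p., $\|A(W/a-\nu/\rho)\|_2=o(N/\sqrt D)$.
\item[(ii)] For each fixed $J\subseteq[N]$ with $|J|\geq N/D$, the average of $W$ on $J$ exceeds $1+\Lambda^{-1/2}$ with probability at most $e^{-\Omega(\Lambda^{3/2})}$.
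\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{H-identities}, $\lambda AX=aA(\nu/\rho-\one)$. Hence
\[
A(W-a\nu/\rho)=A\Delta+(1-a)A\one.
\]
The last term has norm $o(N/\sqrt D)$ by \eqref{centered}. By \eqref{W-max} and Lemma \ref{moments}, $\E\Delta_i^2\leq3(B\,\E W_i+1+\lambda^2)=O(B)$, and
\[
\E\|A\Delta\|_2^2=\sum_{i,j}G_{ij}\,\E\,\Delta_i\Delta_j\leq O(NB)+N^2b\,\Ot(D^{-1})=o(N^2/D).
\]
Markov's inequality gives (i).

For (ii), let $r=\lfloor\Lambda^2\rfloor$. At most $\binom rj|J|^jr^{r-j}$ tuples in $J^r$ have exactly $j$ distinct entries. For each of them, the corresponding product of weights has mean at most $2B^{r-j}$, by \eqref{W-max} and Lemma \ref{moments}. Therefore
\[
\E\Big(\frac1{|J|}\sum_{i\in J}W_i\Big)^r\leq2\Big(1+\frac{rB}{|J|}\Big)^r\leq2(1+rD^{-\delta'})^r\leq3.
\]
The probability in question is thus at most $3(1+\Lambda^{-1/2})^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{frame-thm}]
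The upper bound is Proposition \ref{upper-prop}. For the lower bound, put
\[
x=\rho W/a,\qquad u=A(\nu-x),\qquad y=(D/N)A^*u.
\]
Then $Ay=u$, so $\nu-x-y\in\ker A$. By Lemma \ref{imitation}, w.h.p.
\[
\|y\|_1\leq\sqrt N\,\|y\|_2=\sqrt D\,\|u\|_2=o(s),\qquad\|x\|_1\leq(1+o(1))s/a.
\]
Also $\|x\|_\infty=o(1)$ by \eqref{W-max}, and $|\supp\nu|\leq\|\nu\|_1=(1+o(1))s$ w.h.p. Hence $\nu-x-y$ has $\ell_1$-norm at least $(1-o(1))s$ on $\supp\nu$, and at most $(1/a+o(1))s$ outside it. It follows that $\eta(S_\theta)\geq\eta(\supp\nu)\geq a-o(1)$ w.h.p. Since $a<\sqrt\theta$ was arbitrary, the theorem follows.
\end{proof}

\section{Applications}
\label{applications}
We now specialize to the frame of Lemma \ref{poly-frame}. To cover RS codes that are not of full length, we prove Theorem \ref{main-thm} for a general evaluation set.

\subsection{Recovering Polynomials from Their Incidences}

\begin{thm}
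\label{main-general}
Fix $k\geq3$ and $\beta>0$, and let $E\subseteq\F$ have size $n\geq\beta Q$. Then Theorem \ref{main-thm} holds with $T_E$ in place of $T$ and with
\[
\ell^*=\frac{nQ}{2(k-2)\ln Q}.
\]
\end{thm}

The correction $y$ used at the end of Section \ref{lower} may have negative entries, so part (ii) requires another way to remove the error. For $x\in\R^N$ let $m_x=(Q/N)T_E^*x$. Thus $m_x(p)$ is the average of $x$ over the polynomials through the point $p$, and the mean of $m_x$ on each vertical line is the mean of $x$. The following lemma uses the square of a linear statistic as a weight, a device familiar from bounds on the covering radius \cite{Tiet}.

\begin{lemma}
\label{absorb}
Let $3\leq k\leq Q$ and $0<\gamma\leq1$. Suppose that $g:E\times\F\to[\gamma,\infty)$ has mean $1$ on each vertical line, and that $Q^{-1}\|g-\one\|_2^2<\gamma/4$. Then $g=m_R$ for some vector $R$ with positive coordinates.
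\end{lemma}

\begin{proof}
Put $u=\sqrt{1-\gamma/2}$, and let $\E_y$ denote the average over $y\in\F$. For $\alpha\in E$, the function $t\mapsto\E_y\sqrt{g(\alpha,y)-t}$ is continuous for $t\leq\gamma/2$. It is at most $u$ at $t=\gamma/2$, by concavity, and tends to infinity as $t\to-\infty$. So it equals $u$ at some $t_\alpha\leq\gamma/2$. Put
\[
d(\alpha,y)=\sqrt{g(\alpha,y)-t_\alpha}-u,\qquad V_\alpha=\E_y\,d(\alpha,y)^2,\qquad V=\sum_{\alpha\in E}V_\alpha.
\]
Then $\E_y\,d(\alpha,y)=0$ and $u^2+V_\alpha=1-t_\alpha$, that is, $t_\alpha+V_\alpha=\gamma/2$. Since $V_\alpha$ is a variance and $1-t_\alpha\geq1/2$,
\[
V_\alpha\leq\E_y\Big(\sqrt{g(\alpha,y)-t_\alpha}-\sqrt{1-t_\alpha}\Big)^2\leq2\,\E_y\big(g(\alpha,y)-1\big)^2.
\]
Hence $V<\gamma/2$, and the numbers
\[
R_f=\Big(u+\sum_{\alpha\in E}d(\alpha,f(\alpha))\Big)^2+\frac\gamma2-V
\]
are positive. Since $k\geq3$, the other values of a random $f$ remain uniform and pairwise independent given $f(\alpha)=y$. Therefore
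\[
m_R(\alpha,y)=\big(u+d(\alpha,y)\big)^2+(V-V_\alpha)+\frac\gamma2-V=g(\alpha,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-general}]
By Lemma \ref{poly-frame}, $\ell^*=(1+o(1))D/(2\Lambda)$.

(i) By Theorem \ref{frame-thm} and monotonicity, $\eta(L)<1$ w.h.p. Since $\ker T_E^*\subseteq\ker A$, inequality \eqref{nsp} proves the assertion on $\ell_1$-minimization. Nonnegative vectors with the same image under $T_E^*$ have the same $\ell_1$-norm. So every nonnegative vector supported on $L$, and in particular $1_L$, is the only nonnegative vector with its image.

(ii) Take $\theta=1+\varepsilon/2$ and $1<a<\sqrt\theta$. Let $\nu$ and $W$ be as in Section \ref{lower}, coupled with $L$ so that $\supp\nu\subseteq L$ w.h.p. Put
\[
h=m_{\nu/\rho}-m_W/a,
\]
and let $\bar h$ be the common mean of $h$ on the vertical lines. By \eqref{A-T} and Lemma \ref{imitation}(i), w.h.p.
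\[
Q^{-1}\|h-\bar h\one\|_2^2=\frac D{N^2}\,\|A(\nu/\rho-W/a)\|_2^2=o(1).
\]
Each coordinate of $T_E^*\nu$ is Poisson with mean $s/Q=\Omega(Q/\ln Q)$. By Chernoff's bound, w.h.p.\ $m_{\nu/\rho}=1+o(1)$ uniformly on $E\times\F$. Each of the at most $Q^2$ points lies on $N/Q\geq N/D$ graphs, so Lemma \ref{imitation}(ii) shows that w.h.p.\ $m_W\leq1+o(1)$ everywhere. Hence
\[
1-1/a-o(1)\leq h\leq1+o(1),
\]
and $\bar h$ obeys the same bounds. Lemma \ref{absorb} now applies to $g=h/\bar h$ with $\gamma=(1-1/a)/2$, and gives a positive $R$ with $\bar h\,m_R=h$.

The positive vector $x=\rho(W/a+\bar hR)$ then satisfies $T_E^*x=T_E^*\nu$. Thus $x-\nu$ lies in $\ker T_E^*$ and is positive outside $L$. For small $t>0$, the vector $1_L+t(x-\nu)$ is the required solution.
\end{proof}

\subsection{An Application to Decoding Superpositions of RS Codewords}
Fix $k\geq3$, $\beta>0$ and $0<\varepsilon<1$, and let $E$ and $\ell^*$ be as in Theorem \ref{main-general}. The $[n,k]$ RS code on $E$ has the codewords $(f(\alpha))_{\alpha\in E}$ for $f\in\F^k[x]$. If the codeword of $f$ is sent by $y_f$ users, then the symbol counts seen by the receiver form the vector $T_E^*y$. The \emph{linear programming decoder} looks for $x\geq0$ with $T_E^*x=T_E^*y$. For fixed $k$, it runs in time polynomial in $Q$ and the size of its input.

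\begin{cor}
\label{mac-cor}
Let $\ell$ users send independent, uniformly random codewords. If $\ell\leq(1-\varepsilon)\ell^*$, then w.h.p.\ the decoder's program has the unique solution $y$. If $\ell\geq(1+\varepsilon)\ell^*$, then w.h.p.\ it has a solution that gives positive weight to every codeword.
\end{cor}

\begin{proof}
Given its size, $L=\supp y$ is uniform. In the first case $|L|\leq\ell$, and the proof of Theorem \ref{main-general}(i) applies to $y$. In the second case, the expected number of coinciding pairs among the first $\lceil(1+\varepsilon)\ell^*\rceil$ codewords is $O((\ell^*)^2/Q^k)=o(\ell^*)$. So $|L|\geq(1+\varepsilon/2)\ell^*$ w.h.p., and Theorem \ref{main-general}(ii) gives a positive $x$ with $T_E^*x=T_E^*1_L$. Then $x+y-1_L$ is the required solution.
\end{proof}

A soft-decision input is a function $u:E\times\F\to\R$, thought of as a table of log-likelihoods. The score of $f$ is $\langle u,1_f\rangle=\sum_{\alpha\in E}u(\alpha,f(\alpha))$, and the \emph{maximum-likelihood list} of $u$ is the set of polynomials of largest score.

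\begin{cor}
\label{soft-cor}
Let $L$ be a uniformly random subset of $\F^k[x]$ of size $\ell\geq1$. If $\ell\leq(1-\varepsilon)\ell^*$, then w.h.p.\ $L$ is the maximum-likelihood list of some input. If $\ell\geq(1+\varepsilon)\ell^*$, then w.h.p.\ the only maximum-likelihood list containing $L$ is the whole code.
\end{cor}

\begin{proof}
Consider the cone generated by the vectors $1_f$, and the face that has $T_E^*1_L$ in its relative interior. The vector $T_E^*1_L$ is a combination, with positive coefficients, of all the generators in this face. In the first case, Theorem \ref{main-general}(i) shows that these are exactly the generators indexed by $L$. Faces of a polyhedral cone are exposed, so some $u$ has score zero on $L$ and negative score elsewhere.

In the second case, let $x$ be the positive solution from Theorem \ref{main-general}(ii). Then $\sum_fx_f=\ell$, and $\sum_fx_f\langle u,1_f\rangle=\sum_{f\in L}\langle u,1_f\rangle$ for every $u$. If all members of $L$ have the largest score, then so does every polynomial.
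\end{proof}

\begin{remark}
Theorem \ref{frame-thm} also applies to binary codes. For $D=2^m$ and fixed $t\geq2$, the dual BCH code gives the $D^t$ unit vectors
\[
D^{-1/2}\Big((-1)^{\tr(a_1x+a_2x^3+\dots+a_tx^{2t-1})}\Big)_{x\in\F_D},\qquad a_1,\dots,a_t\in\F_D.
\]
They form a union of orthonormal bases, and by Weil's bound their coherence is at most $(2t-2)/\sqrt D$. Hence $\ell_1$-recovery of all vectors on a random support has the sharp threshold $D/(2(t-1)\ln D)$.
\end{remark}

\end{document}
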